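# The exact price of decoupling exploration from evidence in bandit multiple testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In bandit multiple testing, a rejection rule is *decoupled* if it controls the false discovery rate (FDR) however the arms are sampled and whenever sampling stops. The standard example is e-BH applied to e-processes. We determine how much power this guarantee must cost. Suppose that $k$ arms are each pulled up to $n$ times, that $k$ and $n$ are polynomially related, and that the means lie in $[-B,0]\cup[\gamma,\gamma+B]$ in units of $n^{-1/2}$. Relative to an oracle that knows the sampling rule and the distribution of the means, the minimax loss of a decoupled rule is
$$(\log k)^{-\frac12\log_2(1+\gamma/B)+o(1)}.$$
When the gap shrinks, there is a threshold at $\gamma\asymp 1/\log\log k$. Above it the loss vanishes. Below it there are problems on which the oracle finds almost every effect, while no decoupled rule does asymptotically better than ignoring the data. Both results hold because exactly $(1+o(1))\log_2\log k$ moments of the effects can be recovered when the sampling rule is unknown. The upper bound is attained by one explicit procedure, which is valid in finite samples for all sub-Gaussian rewards and under arbitrary dependence between arms pulled together.

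## 1 Introduction to the price of decoupling

An experimentation platform or a journal receives data from many experiments and must decide which effects are real. It seldom knows why one experiment was extended and another abandoned. The experimenter may have followed a bandit algorithm, run out of money, or acted on a well-founded hunch.

Xu, Wang and Ramdas (2021) proposed a framework for this situation. They split a testing algorithm into an *exploration* component, which collects data, and an *evidence* component, which makes rejections. Their evidence component applies the e-BH procedure of Wang and Ramdas (2022) to one e-process per arm. It controls the FDR for every exploration rule, every stopping time and every dependence between the rewards of a round. They also showed that, with one particular sampling rule, it matches the earlier sample complexity bounds. This raises the question of what the modular guarantee costs in general. How close can any evidence component with this guarantee come to an analyst who knows how the data were produced?

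**Past work.** Jamieson and Jain (2018) formulated bandit multiple testing. Their paper, Katz-Samuels and Jamieson (2020), and Lin, Ma, Ren and Wei (2026) design sampling rules and bound their sample complexity. On the evidence side, Wang, Dandapanthula and Ramdas (2025) clarify which filtrations make stopped e-BH valid, and Tavyrikov, Goeman and de Heide (2025) study running maxima. Closed testing improves e-BH (Xu et al., 2025) and gives anytime bounds on true discoveries (Preusse, 2025). None of these works determines the best power compatible with validity under all exploration rules.

More is known under weaker requirements. Posch, Zehetmayer and Bauer (2009) show that, away from the global null, optional stopping is asymptotically harmless when all hypotheses share one sample size. Bayesian and empirical Bayes methods, which underlie oracle power in fixed designs (Sun and Cai, 2007), extend to sequential data (Deng, Lu and Chen, 2016; Roy, De and Bhandari, 2023; Adusumilli, Gu and Tao, 2026). These extensions use the likelihood principle, so sampling may depend on the effects only through the data. A decoupled guarantee cannot assume this. It must hold for every pair of instance and rule, including rules tailored to the instance.

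For fixed designs, Brennan, Vinayak and Jamieson (2020) certify the number of non-nulls by deconvolution. With Gaussian noise, on the order of $\log k/\log\log k$ moments of the effects can then be estimated (Wu and Yang, 2020).

**Our contribution.** We find the price of decoupling, including its exact exponent (Theorem 1). The proof has two parts.

(a) We estimate $(1-o(1))\log_2\log k$ moments of the effects, jointly with where the arms were stopped, under an arbitrary unknown exploration rule. This yields a decoupled procedure whose loss relative to the oracle vanishes, whereas the loss of e-BH does not.

(b) We show that any two effect distributions sharing $(1+o(1))\log_2\log k$ moments can be made indistinguishable by selectively abandoning a vanishing fraction of the arms (Theorem 2). The design being imitated is uniform sampling with rare random attrition and early stopping at extreme results.

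On the hard problems from (b), a valid procedure that knows the design discovers every non-null (Proposition 4). The loss is therefore caused by decoupling itself.

**Formal problem setup.** There are $k$ arms with means $\mu_i$. The nulls are $\mathcal H_0=\{i:\mu_i\le0\}$, and $\mathcal H_1=[k]\setminus\mathcal H_0$. In round $t$ an exploration rule chooses an $\mathcal F_{t-1}$-measurable set $\mathcal I_t\subseteq[k]$ and observes $X_{i,t}$ for $i\in\mathcal I_t$. The filtration $(\mathcal F_t)$ contains the observations and the rule's random seed. We assume only that
$$\mathbb E\big[e^{\lambda(X_{i,t}-\mu_i)}\mid\mathcal F_{t-1}\big]\le e^{\lambda^2/2}\qquad(\lambda\in\mathbb R).$$
Let $T_i(t)$ be the number of pulls of arm $i$ by time $t$, and let $\mathrm{FDP}(\mathcal S)=|\mathcal S\cap\mathcal H_0|/(|\mathcal S|\vee1)$.

An evidence component maps the *history* $\{(i,s,X_{i,s}):s\le t,\ i\in\mathcal I_s\}$ to a set $\mathcal S_t$, possibly using independent randomness. It is **decoupled** at level $\delta$ if $\mathbb E\,\mathrm{FDP}(\mathcal S_\tau)\le\delta$ for every instance, exploration rule and finite stopping time $\tau$.

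To measure power, fix $B\ge1$ and $v\in(0,1/2]$. For a gap $\gamma>0$, put
$$E=[-B,0]\cup[\gamma,\gamma+B],\qquad \varrho=1+\gamma/B,\qquad \bar h=B+(\gamma\vee1).$$
A **benchmark problem** at sample size $n$ has four ingredients.

1. Rewards are independent given the means. They come from a natural exponential family with densities $e^{\theta x-\kappa(\theta)}$, where $\kappa(0)=\kappa'(0)=0$, $\kappa''\le1$ on $\mathbb R$, and $\kappa''\ge v$ on $[-v,v]$. Examples are unit-variance Gaussians and *coins* with values $\pm1$.
2. The values $\sqrt n\,\mu_i$ are i.i.d. from a distribution $G$ on $E$.
3. The exploration rule and the finite stopping time $\tau$ depend only on the history and an independent seed. These generate $(\mathcal F_t)$.
4. A *competitor* $\mathcal S^*$ is any $\mathcal F_\tau$-measurable subset of $\{i:n/\log k\le T_i(\tau)\le n\}$.

The competitor may use the family, $G$ and the rule, and it need not be valid on any other problem. The restriction in item 4 confines it to arms sampled at scale $n$. In particular, it cannot reject unsampled arms on the strength of $G$ alone.

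A component is **$\varepsilon$-efficient** if, in every benchmark problem,
$$\mathbb P\Big(\mathrm{FDP}(\mathcal S^*)\le\delta-\varepsilon\ \text{ and }\ |\mathcal S_\tau\cap\mathcal H_1|<|\mathcal S^*\cap\mathcal H_1|-\varepsilon k\Big)\le\varepsilon .$$
The **price of decoupling** $\varepsilon^*$ is the infimum of the $\varepsilon$ for which some decoupled component is $\varepsilon$-efficient.

In all asymptotic statements, $\delta\in(0,1)$, $B$ and $v$ are fixed, $\gamma$ is bounded, and
$$k,n\to\infty,\qquad \log\log n/\log\log k\to1 .$$
We write $\ell=\log_2\log k$, and let $\eta$ be the largest power of two below $\exp(-\ell\sqrt{\log\ell})$. Then $\eta=k^{-o(1)}$, and every quantity of size $e^{O(\ell)}$, including $\log(kn)$, is $\eta^{-o(1)}$.

## 2 Technical preliminaries

### 2.1 Martingales and e-BH

**Fact 1** (Ville's inequality; see Howard et al., 2020). *A nonnegative supermartingale started at $1$ ever reaches $x$ with probability at most $1/x$. Consequently, if a martingale $M$ started at $0$ has conditionally sub-Gaussian increments whose predictable variance proxies sum to at most $V$, then $\mathbb P(\sup_t|M_t|\ge x)\le2e^{-x^2/(2V)}$.*

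No choice of e-processes makes e-BH $o(1)$-efficient. It rejects an arm only if that arm's e-value is at least $1/\delta$. Take Gaussian arms, all with mean $\gamma/\sqrt n$, and pull each $n$ times. By the Neyman–Pearson lemma, each is rejected with probability at most $\Phi(\Phi^{-1}(\delta)+\gamma)<1$. The competitor rejects them all.

### 2.2 Polynomials and moments

Let $\mathcal P_d$ be the polynomials of degree at most $d$, and let $\mathsf T_d$ be the Chebyshev polynomial. For $p=\sum_jp_jh^j$, put $\|p\|_1=\sum_j|p_j|$.

**Fact 2** (see DeVore and Lorentz, 1993). *Let $p\in\mathcal P_d$ satisfy $|p|\le1$ on $[-1,1]$. Then $|p'|\le d^2$ on $[-1,1]$ (Markov), $|p'|\le2d$ on $[-\frac12,\frac12]$ (Bernstein), and $|p(y)|\le\mathsf T_d(y)$ for $y\ge1$ (Chebyshev). Also, an $L$-Lipschitz function on $[-1,1]$ is uniformly within $O(L/d)$ of $\mathcal P_d$ (Jackson).*

**Fact 3** (Hahn–Banach and Riesz). *Let $F\subset\mathbb R$ be compact. A linear functional of norm $A$ on a subspace of $C(F)$ is integration against a signed measure on $F$ of total variation $A$. In particular, if $f\in C(F)$ has distance $a$ from $\mathcal P_D$, then some $\omega$ with $\|\omega\|\le1$ annihilates $\mathcal P_D$ and has $\int f\,d\omega=a$.*

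Call $p\in\mathcal P_d$ an **$a$-minorant** if
$$p\le\mathbf 1_{(0,\infty)}\text{ on }\mathbb R,\qquad p\ge\mathbf 1_{(0,\infty)}-a\text{ on }E,\qquad|p|\le1\text{ on }[-1,1].$$
The last condition gives $\|p\|_1\le3^{d+1}$, because the Chebyshev coefficients of $p$ have modulus at most $2$ and $\|\mathsf T_j\|_1\le3^j$.

**Lemma 1.** *Let $d\to\infty$. There is an $a$-minorant in $\mathcal P_d$ with (i) $a\le\varrho^{-d/2+o(d)}$ if $\gamma$ is fixed, and (ii) $a\to0$ if $\gamma d\to\infty$.*

**Lemma 2.** *Let $D\to\infty$. There are distributions $G_0,G_1$ on $E$ with equal moments up to order $D$ such that:*

*(i) if $\gamma$ is fixed, they give $(-\infty,0]$ masses $\delta-a$ and $\delta+a$ respectively, where $a\ge\varrho^{-D/2-o(D)}$;*

*(ii) if $\gamma D\to0$, then $G_0(\{\gamma\})\to1$ and $G_1(\{0\})\to1$.*

The proofs are in Appendix A. The rate $\varrho^{-d/2}$ is the known rate for approximating a step on two intervals (Eremenko and Yuditskii, 2007). Pairing polynomial approximation with moment matching is also standard (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011). Our task is to find which degree is available when the exploration rule is unknown.

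## 3 Certifying discoveries under an unknown exploration rule

### 3.1 Moment estimates that survive optional stopping

Fix a scale $N$. Put $h_i=\sqrt N\mu_i$, and let $z_{i,s}$ be $N^{-1/2}$ times the sum of the first $s$ rewards of arm $i$. We call $(s/N,z_{i,s})$ the arm's *state* after $s$ pulls.

If $A(s)$ is known before pull $s$, then $\sum_sA(s)(z_{i,s}-z_{i,s-1})$ and $h_i\cdot N^{-1}\sum_sA(s)$ differ by a martingale. Thus, at every stopping time, we have an unbiased estimate of $h_i$ times any process with predictable slopes. A slowly varying process is close to its delayed linear interpolation, which has predictable slopes. Repeating this step $j$ times multiplies a process by $h_i^j$. Each repetition produces a rougher process, and the next mesh width must be roughly the square of the previous one.

**Tunings.** Let $N$ and $Q$ be powers of two, let $d\ge1$ be an integer, and put
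$$q_j=Q^{(4d+1)2^j-1}\quad(0\le j\le d),\qquad q=Qq_d .$$
The triple $(N,d,Q)$ is *admissible* if
$$Q\ge4\log(8kN/\delta)\qquad\text{and}\qquad q^{16}\le k\wedge N .$$
Everything in the rest of this subsection refers to one admissible triple.

**Regularity.** An index $s\le N$ is *regular* for arm $i$ if $|z_{i,r}-z_{i,r'}|\le Q\sqrt{(r-r')/N}$ for all $0\le r'<r\le s$. Let $\sigma_i(t)$ be the largest regular index not exceeding $T_i(t)\wedge N$. The arm is *irregular* at time $t$ if $\sigma_i(t)<T_i(t)\wedge N$. Let $\iota_t$ be the number of irregular arms.

**Boxes.** A *box* $b=(J,C)$ consists of an interval $J\subseteq[k]$ and a rectangle $C=(u,u']\times(z,z']\subseteq[1/Q,1]\times[-Q,Q]$ with corners in $Q^{-1}\mathbb Z^2$. Its membership $b_t$ is the set of arms in $J$ whose state at time $t$ lies in $C$. Define the smoothed indicator $f_C=\min\{1,Q\,\mathrm{dist}_\infty(\cdot,C^c)\}$.

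**Estimates.** Given a box, set $Y_{i,0}(s)=f_C(s/N,z_{i,s})$. For $j=1,\dots,d$, cut the pulls into *level-$j$ blocks* of length $n_j=N/q_j^2$. Put $A_{i,j}=0$ on the first block. For integers $m\ge1$ and $mn_j<s\le(m+1)n_j$, put
$$A_{i,j}(s)=q_j^2\big[Y_{i,j-1}(mn_j)-Y_{i,j-1}((m-1)n_j)\big].$$
Then define
$$Y_{i,j}(s)=\sum_{r\le s}A_{i,j}(r)(z_{i,r}-z_{i,r-1}),\qquad F_i(t)=Y_{i,0}(\sigma_i(t)),\qquad \hat m_j(t)=\sum_{i\in J}Y_{i,j}(\sigma_i(t)).$$

**Dependence.** A round is *joint* for arms $i$ and $l$ if both are pulled in it and it is among the first $N$ pulls of each. We allow $i=l$. Put
$$\Gamma_{il}(t)=\max_{t'\le t}\Big|\frac1N\sum_{\text{joint }r\le t'}X_{i,r}X_{l,r}\Big|,\qquad\Gamma_t=\frac1{k^2}\sum_{i,l}\Gamma_{il}(t),\qquad w_t=k\Big(\frac4Q+q^7\Gamma_t\Big).$$

**Proposition 1.** *Fix an admissible triple, an instance and an exploration rule. With probability at least $1-\delta/(kN^2)$, no arm with $|h_i|\le Q/2$ is ever irregular, and*
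$$\Big|\hat m_j(t)-\sum_{i\in J}h_i^jF_i(t)\Big|\le w_t$$
*for all times $t$, all boxes and all $0\le j\le d$.*

### 3.2 FDR control

Moment bounds turn into lower bounds on the number of non-nulls in a box. Let $\mathrm{cert}_t(b)$ be the following quantity, truncated to $[0,|b_t|]$:
$$\sup\Big\{\sum_jp_j\hat m_j(t)-w_t\|p\|_1-\iota_t\ :\ p\in\mathcal P_d,\ p\le\mathbf 1_{(0,\infty)}\text{ on }\mathbb R\Big\}.$$

> **Algorithm 1.** At time $t$, consider the collections of boxes, from any admissible triples, whose memberships are nonempty and pairwise disjoint and which satisfy
> $$\sum_b\mathrm{cert}_t(b)\ge(1-\delta+\delta/k)\sum_b|b_t| .\tag{1}$$
> The empty collection is allowed. Choose a collection maximizing $\sum_b\mathrm{cert}_t(b)$, and output $\mathcal S_t=\bigcup_bb_t$.

A nonempty box contains an arm with more than $N/Q\ge\sqrt N$ pulls, so the search is finite. The algorithm's only inputs are $k$, $\delta$ and the history.

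**Proposition 2.** *For every instance and exploration rule, with probability at least $1-\delta/k$, we have $\mathrm{cert}_t(b)\le|b_t\cap\mathcal H_1|$ for all $t$ and all boxes of all admissible triples. Hence $\mathbb E\sup_t\mathrm{FDP}(\mathcal S_t)\le\delta$, and Algorithm 1 is decoupled.*

The proofs of the results in this section and the next are in Appendix B.

## 4 Matching bounds on the price of decoupling

**Theorem 1.**

*(a) If $\gamma$ is fixed, then*
$$\varepsilon^*=(\log k)^{-\frac12\log_2(1+\gamma/B)+o(1)} .$$

*(b) If $\gamma\log\log k\to\infty$, then $\varepsilon^*\to0$.*

*(c) If $\gamma\log\log k\to0$, there are benchmark problems in which a competitor makes $(1-o_P(1))k$ true discoveries with FDP $o_P(1)$, while every decoupled component has $\mathbb E|\mathcal S_\tau|\le(\delta+o(1))k$.*

*Algorithm 1 attains (a) and (b).*

To put (c) in context, a component can make $\delta k$ expected rejections without looking at the data, by rejecting everything with probability $\delta$.

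The upper bounds follow from Lemma 1 and the next result.

**Proposition 3.** *There is $d=(1+o(1))\ell$ such that, for large $k$, Algorithm 1 is $(2a+\eta^{1/3})$-efficient whenever $\mathcal P_d$ contains an $a$-minorant.*

**The hard design.** For the lower bounds, the arms are coins, and $z_s$ denotes $n^{-1/2}$ times the sum of an arm's first $s$ rewards. Let $K=\ell^{3/4}$ and $\lambda=\eta/n$. Let $\zeta$ be the first $s$ such that $s=n$ or $|z_s|>K$.

The rule $\mathcal A^\circ$ handles the arms one after another. It pulls an arm until $\zeta$, except that after each earlier pull it abandons the arm with probability $\lambda$. It stops after the last arm. If $\sqrt n|\mu_i|\le\bar h$, then Fact 1 gives, for large $k$,
$$\mathbb P(\zeta<n)\le2e^{-(K-\bar h)^2/2},\qquad\mathbb P(T_i(\tau)<n)\le2\eta .\tag{2}$$
So almost every arm receives exactly $n$ pulls.

**Theorem 2.** *There is $D=(1+o(1))\ell$ for which the following holds when $k$ is large. Let $G_0,G_1$ be distributions on $[-\bar h,\bar h]$ with equal moments up to order $D$, and put*
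$$G=(1-\eta)G_0+\eta\,\mathrm{Unif}[-1,0],\qquad G'=(1-\eta)G_1+\eta\,\mathrm{Unif}[-1,0].$$
*One can draw at random an instance of independent coins, together with an exploration and stopping rule, so that:*

*(i) the values $\sqrt n\mu_i$ are i.i.d. from $G'$;*

*(ii) the law of the final history is within total variation distance $k^{-2}$ of its law under $\mathcal A^\circ$ with the values $\sqrt n\mu_i$ i.i.d. from $G$.*

We outline the mechanism. Compare the two scenarios along one arm's path, and let $m_j$ be the difference between their unnormalized posterior moments of order $j$. Then $m_j$ moves like a random walk with volatility $|m_{j+1}|$. Selective abandonment can add a small drift that pushes $m_j$ toward zero. A walk with volatility $\epsilon$ and a fixed restoring drift stays within roughly $\epsilon^2$ of zero. The discrepancy is therefore squared at each step from order $j+1$ down to order $j$. Only $m_0$ is observable, and after $\log_2\log k$ squarings it is too small for $k$ arms to reveal.

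That informative dropout can imitate random dropout is familiar from the study of missing data (Molenberghs et al., 2008). Here the martingale structure of the rewards limits such imitation, and we locate the limit. The loss of a fixed power at each level is reminiscent of Norris's lemma (Norris, 1986).

The lower bounds in Theorem 1 use validity only on independent coins with $\sqrt n|\mu_i|\le\bar h$. On the same class, knowing the design removes the loss.

**Proposition 4.** *Let $\gamma$ be fixed, or let $\ell^{-5/4}\le\gamma=o(1/\ell)$. For large $k$, some procedure has FDR at most $\delta$ at the end of $\mathcal A^\circ$ for all independent coins with $\sqrt n|\mu_i|\le\bar h$, and has the following property. On the problems used for the lower bounds in Theorem 1, it rejects every arm with probability at least $1-k^{-1+o(1)}$.*

## 5 Conclusion

Decoupling exploration from evidence reduces the number of recoverable moments of the effects to $(1+o(1))\log_2\log k$. This count fixes the optimal loss of power, and it places the threshold for oracle performance at a gap of order $1/\log\log k$ standard errors. Unknown reward distributions and arbitrary dependence within a round add nothing to the exponent, since Algorithm 1 allows both and the lower bound uses neither.

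The power results are asymptotic. They concern effects of bounded standardized size, and they count discoveries as a fraction of $k$. Algorithm 1 needs very large $k$ and $n$ before it rejects anything, and we make no claim about its running time. It identifies the statistical limit, and e-BH remains the practical choice. The price of decoupling for sparse signals is open.

## A Miscellaneous technicalities

Put
$$y(h)=1+\frac{2h(\gamma-h)}{B(B+\gamma)} .$$
This function is symmetric about $\gamma/2$ and maps $E$ onto $[-1,1]$. It maps $[0,\gamma]$ onto $[1,y_*]$, where $y_*=(\varrho+\varrho^{-1})/2$. Note that $\mathsf T_r(y_*)=(\varrho^r+\varrho^{-r})/2$.

*Proof of Lemma 1.* (i) Let $r=\lfloor(d-2)/4\rfloor$ and
$$p(h)=\frac1I\int_0^h(\gamma-x)\,\mathsf T_r(y(x))^2\,dx,$$
where $I$ is chosen so that $p(\gamma)=1$. This polynomial has degree $4r+2$ and vanishes at $0$. It increases on $(-\infty,\gamma]$ and decreases afterwards. Hence $p\le\mathbf 1_{(0,\infty)}$ on $\mathbb R$, and $0\le p\le1$ on $[0,\gamma]$. On $E$ we have $|p'|\le(B+\gamma)/I$, so we may take $a=B(B+\gamma)/I$. Integrating over small neighbourhoods of $\gamma/2$ gives $I\ge\varrho^{2r-o(r)}$.

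(ii) Let $g$ equal $1$ on $(-\infty,0]$, equal $0$ on $[\gamma,\infty)$, and be linear in between. Let $r=\lfloor d/2\rfloor$. Jackson's theorem gives $P\in\mathcal P_r$ within $a_0=O(1/(\gamma d))$ of $g$ on $[-2\bar h,2\bar h]$. Put
$$p(h)=1-(P(h)+a_0)^2-\big(h/(2\bar h)\big)^{2r}.$$
Clearly $p\le1$. The first subtracted term is at least $1$ on $[-2\bar h,0]$, and the second is at least $1$ below $-2\bar h$. So $p\le\mathbf 1_{(0,\infty)}$. On $[-\bar h,\bar h]$ we have $p\ge1-g-4a_0-4a_0^2-4^{-r}=1-g-o(1)$. ∎

*Proof of Lemma 2.* (i) Let $P\in\mathcal P_D$ be a best approximation to $\mathbf 1_{(0,\infty)}$ on $E$, with error $a_D$. Markov's inequality on each of the two intervals gives $|P'|\le2D^2a_D/B$ on $E$. The function $(P'(h)+P'(\gamma-h))/2$ is a polynomial of degree at most $D/2$ in $y(h)$. By Chebyshev's bound, it is at most $2D^2a_D\varrho^{D/2}/B$ on $[0,\gamma]$. Its integral over $[0,\gamma]$ is $P(\gamma)-P(0)\ge1-2a_D$. Hence $a_D\ge\varrho^{-D/2-o(D)}$.

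Take $\omega$ from Fact 3, so that $\omega((0,\infty))=a_D=-\omega((-\infty,0])$. Let $c=\delta\wedge(1-\delta)$. Add atoms at $0$ and $\gamma$ to $c|\omega|$ to obtain a distribution $\bar G$ with $\bar G((-\infty,0])=\delta$. Then $G_0=\bar G+c\omega$ and $G_1=\bar G-c\omega$ have the required properties, with $a=ca_D$.

(ii) Let $F=[-1,0]\cup[\gamma,1]\subseteq E$, and suppose $4D\gamma\le1$. For $p\in\mathcal P_D$, Bernstein's inequality gives $\sup_{[-1,1]}|p|\le2\sup_F|p|$, and then $|p(\gamma)-p(0)|\le4D\gamma\sup_F|p|$. By Fact 3, there is $\omega$ on $F$ with $\|\omega\|\le4D\gamma$ and $\int p\,d\omega=p(\gamma)-p(0)$ for all $p\in\mathcal P_D$. Add a unit atom at $\gamma$ to $\omega^-$, and a unit atom at $0$ to $\omega^+$. The two resulting measures have equal moments of orders $0,\dots,D$. Normalizing them gives $G_0$ and $G_1$. ∎

**Lemma 3.** *There are $\psi_0,\dots,\psi_D\in\mathcal P_D$ such that $\int_{-1}^0h^l\psi_j(h)\,dh=\mathbf 1\{l=j\}$ for $0\le l\le D$, and $|\psi_j|\le32^D$ on $[-1,0]$.*

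*Proof.* The shifted Legendre polynomials $P_l(h)=\sum_j\binom lj\binom{l+j}jh^j$ are orthogonal on $[-1,0]$. They are bounded by $1$ there and have squared norm $1/(2l+1)$. Take $\psi_j=\sum_{l\le D}(2l+1)\binom lj\binom{l+j}jP_l$. Integration against $\psi_j$ extracts the coefficient of $h^j$ from each $P_l$, and hence from every element of $\mathcal P_D$. Finally, $|\psi_j|\le(D+1)^28^D\le32^D$. ∎

## B Proofs

### B.1 Proof of Proposition 1

Admissibility gives $Q\ge16$, $q\ge Q^{10}$ and $N\ge q^{16}$. Also $q_0=Q^{4d}$ and $q_j=Qq_{j-1}^2$, and the block partitions are nested. Write $\xi_{i,s}=z_{i,s}-z_{i,s-1}-h_i/N$ for the centred increments.

*Step 1: a good event.* Let $\mathcal E$ be the event that
$$\Big|\sum_{r'<s\le r}\xi_{i,s}\Big|\le\frac Q2\sqrt{\frac{r-r'}N}$$
for all arms $i$ and all $0\le r'<r\le N$ such that pull $r$ occurs. By Fact 1, $\mathbb P(\mathcal E^c)\le2kN^2e^{-Q^2/8}\le2kN^2e^{-Q}$.

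On $\mathcal E$, arms with $|h_i|\le Q/2$ are never irregular. Moreover, if $\sigma_i(t)\ge N/Q$, then $|h_i|/Q\le\frac32Q^{1/2}$, so $|h_i|\le Q^2$. An arm with $|h_i|>Q^2$ therefore has $\sigma_i(t)<N/Q$. Since $f_C$ vanishes when its first argument is at most $1/Q$, such an arm has $Y_{i,j}(\sigma_i(t))=0$ for all $j$.

Fix a box and $1\le j\le d$; the case $j=0$ is an identity. It suffices to consider the arms in the deterministic set $J'=\{i\in J:|h_i|\le Q^2\}$.

*Step 2: a pathwise identity.* Fix $i\in J'$ and drop it from the notation. We claim that, for $1\le l\le d$, the process $Y_{l-1}$ varies by at most $1/q_0$ over the regular indices of a level-$l$ block, endpoints included. The claim implies
$$|A_l(s)|\le q_l^2/q_0\quad\text{whenever $s\le N$ and $s-1$ is regular.}\tag{3}$$
Over such indices the state moves by at most $Q/q_l$. For $l=1$, the variation is at most $Q^2/q_1\le1/q_0$, because $f_C$ is $Q$-Lipschitz. For $l\ge2$, the slope $A_{l-1}$ is constant on the block. By induction the variation is at most $(q_{l-1}^2/q_0)(Q/q_l)=1/q_0$, which proves the claim.

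By telescoping, $N^{-1}\sum_{r\le s}A_l(r)$ is a convex combination of the values of $Y_{l-1}$ at the ends of the preceding block. On the first block it equals $Y_{l-1}(0)=0$. So, for regular $s$, it equals $Y_{l-1}(s)-e_l(s)$ with $|e_l(s)|\le2/q_0$. Consequently,
$$Y_l(s)=hY_{l-1}(s)-he_l(s)+\sum_{r\le s}A_l(r)\xi_r .$$
Multiply by $h^{j-l}$ and sum over $l=1,\dots,j$. With $c(r)=\sum_{l=1}^jh^{j-l}A_l(r)$, we get, for regular $s$,
$$\Big|Y_j(s)-h^jY_0(s)-\sum_{r\le s}c(r)\xi_r\Big|\le\frac{2dQ^{2d}}{q_0}\le\frac1Q .\tag{4}$$

Redefine $c(r)=0$ unless $r\le N$ and $r-1$ is regular. This does not affect (4). Now $c(r)$ is determined before pull $r$, and $|c(r)|\le q^2$ by (3). Until it is permanently set to zero, $c$ is constant on each of the at most $q^2$ level-$d$ blocks.

*Step 3: concentration under arbitrary dependence.* Define the martingale
$$M_t=\sum_{i\in J'}\sum_{s\le T_i(t)}c_i(s)\xi_{i,s},$$
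and let $[M]_t=\sum_{r\le t}(M_r-M_{r-1})^2$. Each arm contributes at most one nonzero term with $s>\sigma_i(t)$. On $\mathcal E$, that term has size at most $q^2Q/(2\sqrt N)\le1/Q$. So (4) gives
$$\Big|\hat m_j(t)-\sum_{i\in J}h_i^jF_i(t)\Big|\le|M_t|+\frac{2k}Q\quad\text{on }\mathcal E.\tag{5}$$

We use a variant of an argument of Fan, Grama and Liu (2015). For every real $x$,
$$e^{x-x^2}\le1+x+8x^4 .$$
Indeed, the left side is at most $1+x$ when $x\ge-\frac12$. Otherwise it is at most $1$, and the right side is at least $1$. Hence, with $\beta=Q^2/k$, the two processes $\exp(\pm\beta M_t-\beta^2[M]_t-V_t)$ are supermartingales, where
$$V_t=8\beta^4\sum_{r\le t}\mathbb E[(M_r-M_{r-1})^4\mid\mathcal F_{r-1}] .$$

A centred $1$-sub-Gaussian variable has $L^4$ norm at most $2$. Suppose that $k_r$ arms take one of their first $N$ pulls in round $r$. Minkowski's inequality bounds the $r$th conditional expectation by $16q^8k^3k_r/N^2$. Since $\sum_rk_r\le kN$, we get $V_t\le128Q^8q^8/N\le1$. By Fact 1, outside an event of probability $2e^{1-Q}$,
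$$|M_t|\le\frac kQ+\frac{Q^2}k[M]_t\quad\text{for all }t.\tag{6}$$

*Step 4: the quadratic variation.* Expand $[M]_t$ as a sum over pairs $i,l\in J'$ and their joint rounds. On $\mathcal E$, the centred rewards in these rounds have size at most $Q/2$. Also $|\mu_i|,|\mu_l|\le Q^2/\sqrt N\le1$. Centring therefore changes each product $X_{i,r}X_{l,r}$ by at most $2Q^3/\sqrt N$. There are at most $N$ joint rounds, so every partial sum of the products $\xi_i\xi_l$ up to time $t$ has size at most $\Gamma_{il}(t)+2Q^3/\sqrt N$.

Until one of the coefficients is permanently set to zero, the joint rounds split into at most $2q^2$ consecutive runs on which $c_ic_l$ is constant. The sum of $\xi_i\xi_l$ over a run is a difference of two partial sums, and $|c_ic_l|\le q^4$. Thus
$$[M]_t\le4q^6k^2\big(\Gamma_t+2Q^3/\sqrt N\big).$$
Substituting into (6) gives $|M_t|\le k(2/Q+q^7\Gamma_t)$. With (5), this is the required bound.

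There are at most $5k^2Q^6$ boxes. The total failure probability is therefore at most
$$2kN^2e^{-Q}+10\,d\,k^2Q^6e^{1-Q}\le3k^2N^2e^{-Q}\le\delta/(kN^2).\qquad∎$$

### B.2 Proof of Proposition 2

For each $N$, at most $N$ pairs $(d,Q)$ are admissible. Summing over dyadic $N$, the conclusion of Proposition 1 holds for all triples with probability at least $1-\delta/k$.

We always have $0\le F_i(t)\le1$. If arm $i\in J$ is not irregular, then $F_i(t)\le\mathbf 1\{i\in b_t\}$. This includes the case $T_i(t)>N$, because $f_C(1,\cdot)=0$. So, on the event above, every $p\in\mathcal P_d$ with $p\le\mathbf 1_{(0,\infty)}$ satisfies
$$\sum_jp_j\hat m_j(t)-w_t\|p\|_1\le\sum_{i\in J}p(h_i)F_i(t)\le|b_t\cap\mathcal H_1|+\iota_t .$$
This proves the first claim. On the same event, (1) gives $\sup_t\mathrm{FDP}(\mathcal S_t)\le\delta-\delta/k$. The complement contributes at most $\delta/k$ to the expectation. ∎

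### B.3 Proof of Proposition 3

Let $N$ be the power of two in $[2n,4n)$, and let $Q=2^{\lceil\ell^2\rceil}$. Let $d$ be the largest integer with
$$16(4d+1)2^d\log Q\le\log(k\wedge N).$$
For large $k$ this triple is admissible, $d=(1+o(1))\ell$, and $Q$ exceeds any fixed power of $1/\eta$. Fix a benchmark problem. The constants below do not depend on it.

*Step 1: the intervals are narrow.* Condition on the means. We have $\mathbb E\sup_t\Gamma_{ii}(t)\le2$. For $i\ne l$, the terms $X_{i,r}X_{l,r}-\mu_i\mu_l$ are martingale differences with variance at most $4$, and $|\mu_i\mu_l|\le N^{-1/2}$. Doob's inequality gives $\mathbb E\sup_t\Gamma_{il}(t)\le5/\sqrt N$. Hence $\mathbb E\sup_t\Gamma_t\le7q^{-8}$, and $w_\tau\le5k/Q$ outside an event of probability $7Q/q$.

By Fact 1, all $|z_{i,s}|$ with $s\le N$ are at most $1/\eta$, outside an event of probability $\eta$. So with probability $1-O(\eta)$ these two bounds hold, the conclusions of Propositions 1 and 2 hold, and $\iota_\tau=0$.

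*Step 2: the posterior is smooth.* Given $\mathcal F_\tau$, the arms' parameters are independent. For an arm in state $(u,z)$, the posterior is the prior reweighted by $\exp(\sqrt N\theta z-N\kappa(\theta)u)$. For large $n$, we have $|\theta|\le|\mu|/v$ on the support of the prior. So $\sqrt N|\theta|$ and $N\kappa(\theta)$ are bounded there.

Let $\pi_i=\mathbb P(i\in\mathcal H_1\mid\mathcal F_\tau)$. As a function of the state, its partial derivatives are posterior covariances of bounded variables. Thus $\pi_i$ is one and the same $O(1)$-Lipschitz function of the state for every arm.

*Step 3: a choice of boxes.* Tile the plane by half-open squares of side $\eta$, shifted by $(m/Q,m/Q)$ for an integer $0\le m<\eta Q$. A given state is at distance less than $1/Q$ from a grid line for at most four values of $m$. Choose $m$ so that this happens for at most $4k/(\eta Q)\le\eta k$ arms at time $\tau$.

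Keep the squares that meet $[1/(4\log k),1/2]\times[-1/\eta,1/\eta]$. Split $[k]$ into $1/\eta$ intervals of size at most $2\eta k$. The products of these intervals and squares are $O(\eta^{-4})$ disjoint boxes. On the event of Step 1, they cover $\mathcal S^*$.

Order the nonempty boxes by decreasing average of $\pi_i$. Let $\mathcal R$ be the union of the longest initial segment with $|\mathcal R|\le|\mathcal S^*|$. Within a box, $\pi_i$ varies by $O(\eta)$, and each box has at most $2\eta k$ members. Therefore
$$\sum_{i\in\mathcal R}\pi_i\ge\sum_{i\in\mathcal S^*}\pi_i-O(\eta k).$$
Both sets are $\mathcal F_\tau$-measurable. Apply Chebyshev's inequality conditionally on $\mathcal F_\tau$. Outside a further event of probability $1/(\eta^2k)$,
$$|\mathcal R\cap\mathcal H_1|\ge|\mathcal S^*\cap\mathcal H_1|-O(\eta k).$$

*Step 4: certification.* Let $p$ be the $a$-minorant. In the definition of $\mathrm{cert}$, use the polynomial $h\mapsto p(h\sqrt{n/N})$, whose coefficient norm is at most $3^{d+1}$. This gives
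$$\mathrm{cert}_\tau(b)\ge\sum_{i\in b_\tau}F_i(\tau)\big(\mathbf 1\{i\in\mathcal H_1\}-a\big)-10\cdot3^{d+1}k/Q .$$
All but $\eta k$ members of $\mathcal R$ have $F_i(\tau)=1$ in their own box. Summing over the boxes that make up $\mathcal R$,
$$\sum_b\mathrm{cert}_\tau(b)\ge|\mathcal S^*\cap\mathcal H_1|-a|\mathcal S^*|-O(\eta k).\tag{7}$$

Put $\varepsilon=2a+\eta^{1/3}$. We may assume that $|\mathcal S^*|>\varepsilon k$ and $\mathrm{FDP}(\mathcal S^*)\le\delta-\varepsilon$, since otherwise the event in the definition of efficiency does not occur. Then the right side of (7) is at least
$$|\mathcal S^*\cap\mathcal H_1|-\tfrac\varepsilon2|\mathcal S^*|\ge(1-\delta+\tfrac\varepsilon2)|\mathcal R| .$$
So our collection satisfies (1). The collection chosen by Algorithm 1 has a certified count at least as large. By Proposition 2, $|\mathcal S_\tau\cap\mathcal H_1|\ge|\mathcal S^*\cap\mathcal H_1|-\varepsilon k$. The total failure probability is $O(\eta)\le\varepsilon$. ∎

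### B.4 Proof of Theorem 2

Put $d=\lceil\ell\rceil+1$ and $D=d+\lceil\ell/(\log\ell)^{1/4}\rceil$. We describe one arm, with $h=\sqrt n\mu$. In this proof, $\xi_s=x_s/\sqrt n$, where $x_s=\pm1$ are its rewards.

For $0\le r\le s\le\zeta$, define the likelihood ratio against a fair coin,
$$L_{r,s}(h)=\prod_{r<r'\le s}(1+h\xi_{r'}).$$
We have $|z_s-z_r|\le2K+2$ and $|1+h\xi|^2\le\exp(2\xi\,\mathrm{Re}\,h+|h|^2\xi^2)$. Therefore
$$|L_{r,s}(h)|\le\exp\big((2K+2)|h|+|h|^2/2\big)\qquad(h\in\mathbb C).\tag{8}$$
Using also $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$, we obtain
$$e^{-O(K)}\le L_{r,s}(h)\le e^{O(K)}\qquad(h\in[-\bar h,\bar h]).\tag{9}$$

*Step 1: a controlled discrepancy.* For $s\le\zeta$, define signed measures by $\nu_0=G'-G$ and
$$\nu_s(dh)=(1+h\xi_s)\,\nu_{s-1}(dh)+\frac1ng_s(h)\,dh,\qquad g_s=\mathbf 1_{[-1,0]}\sum_{j=1}^{d-1}\alpha_{j,s}\psi_j ,$$
with $\psi_j$ from Lemma 3. The moments $m_j(s)=\int h^j\,d\nu_s$ vanish at $s=0$ for $j\le D$. Setting $\alpha_{0,s}=0$, they satisfy
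$$m_j(s)=m_j(s-1)+\xi_s\,m_{j+1}(s-1)+\alpha_{j,s}/n\qquad(0\le j<d).\tag{10}$$
For $1\le j<d$, choose $\alpha_{j,s}\in[-\eta^3,\eta^3]$ to minimize $|m_j(s)|$. Then $g_s$ is determined by $x_1,\dots,x_s$. It satisfies $\int g_s=0$ and $|g_s|\le d\,32^D\eta^3=\eta^{3-o(1)}$.

*Step 2: realizing the control by abandonment.* Mark each arm independently with probability $\eta$. Draw $h$ from $\mathrm{Unif}[-1,0]$ for a marked arm and from $G_1$ for an unmarked one. This gives (i).

On $[-1,0]$, define $\phi_0=\eta$ and $\phi_s=(1+h\xi_s)\phi_{s-1}+g_s/n$. By (9),
$$(1+h\xi_s)\phi_{s-1}=\eta L_{0,s}+\frac1n\sum_{1\le r<s}g_rL_{r,s}\ge\eta^{1+o(1)} .$$
Hence, for large $k$, the ratio $\phi_s/((1+h\xi_s)\phi_{s-1})$ lies in $[1-\lambda,1+\lambda]$.

The new rule agrees with $\mathcal A^\circ$, with one exception. After pull $s<\zeta$, a marked arm continues with probability
$$(1-\lambda)\frac{\phi_s(h)}{(1+h\xi_s)\phi_{s-1}(h)}\in[0,1].$$
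Once the marks and means are fixed, this is an ordinary exploration rule that uses only the history and a seed.

Let $W_s=\int L_{0,s}\,dG$. The measures $(1-\eta)L_{0,s}G_1+\phi_s\,dh$ and $L_{0,s}G+\nu_s$ coincide, because both start at $G'$ and obey the same recursion. Since $\int g_s=0$, the probability that an arm's record begins with $x_1,\dots,x_s$, where $s\le\zeta$, is
$$2^{-s}(1-\lambda)^{s-1}\big(W_s+m_0(s)\big).$$
For $s<\zeta$, the probability that it begins this way and continues is $1-\lambda$ times this amount.

Let $\mathbb P_0$ be the law for a fair coin under $\mathcal A^\circ$, and let $T$ be the length of the record. We have shown that the record has density $W_T+m_0(T)$ with respect to $\mathbb P_0$. Under $G$ and $\mathcal A^\circ$, its density is $W_T$. It remains to bound $\mathbb E_0|m_0(T)|$.

*Step 3: the top moment is small.* Solving the recursion gives
$$m_d(s)=\int h^dL_{0,s}\,d\nu_0+\frac1n\sum_{r=1}^s\int h^dL_{r,s}\,g_r\,dh .$$
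The measures $\nu_0$ and $g_r\,dh$ annihilate $h^d,\dots,h^D$. We may therefore subtract from each $L_{r,s}$ its Taylor polynomial of degree $D-d$ at $0$. Apply Cauchy's estimate on the circle of radius $\ell^{1/8}$, using (8). On $[-\bar h,\bar h]$, each remainder has size at most $e^{O(\ell)}\ell^{-(D-d)/8}$. Thus, on every path and for every $s\le\zeta$,
$$|m_d(s)|\le\exp\Big(O(\ell)-\tfrac18\ell(\log\ell)^{3/4}\Big)\le\eta^5 .$$

*Step 4: repeated squaring.* Put $\epsilon_j=\eta^{4+2^{d-j}}$, so that $\epsilon_d=\eta^5$ and $\epsilon_j=\epsilon_{j+1}^2/\eta^4$. Run a fair coin until $\zeta$. For $1\le j<d$, define the martingale
$$Z_j(s)=\sum_{r\le s\wedge\zeta}\xi_r\,m_{j+1}(r-1)\,\mathbf 1\{|m_{j+1}(r-1)|\le\epsilon_{j+1}\}.$$
By Fact 1, outside an event of probability $2dn^2e^{-1/(2\eta)}\le k^{-8}$,
$$|Z_j(s)-Z_j(r)|\le\epsilon_{j+1}\sqrt{\frac{s-r}{\eta n}}\quad\text{for all }j\text{ and all }r<s\le n.$$

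On this event, we show by downward induction that $|m_j(s)|\le\epsilon_j$ for all $s\le\zeta$ and $1\le j\le d$. Step 3 is the case $j=d$. Assume the bound for $j+1$, so that the indicators in $Z_j$ all equal one.

Suppose $m_j(s)>0$, and let $r<s$ be the last index with $m_j(r)\le0$. At every step in $(r,s]$, the minimizing control equals $-\eta^3$. By (10),
$$m_j(s)\le Z_j(s)-Z_j(r)-\eta^3\frac{s-r}n\le\max_{u\ge0}\Big(\epsilon_{j+1}\sqrt{u/\eta}-\eta^3u\Big)=\frac{\epsilon_{j+1}^2}{4\eta^4}\le\epsilon_j .$$
Negative values are handled symmetrically, which completes the induction.

*Step 5: conclusion.* Since $2^{d-1}\ge\log k$, we have $\epsilon_1\le\eta^{\log k}\le k^{-4}$. On every path, (9) gives $|m_1(s)|\le e^{O(K)}$. By (10), $m_0$ is a $\mathbb P_0$-martingale with increments $\xi_sm_1(s-1)$. Hence
$$\mathbb E_0\,m_0(T)^2\le\mathbb E_0\max_{s\le\zeta}m_1(s)^2\le k^{-8}\big(1+e^{O(K)}\big)\le k^{-6}.$$
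The two laws of one record are thus within $k^{-3}$ in total variation. In both scenarios the $k$ records are independent and determine the history. This proves (ii). ∎

### B.5 Proof of Theorem 1

Note that $\varrho^{\ell}=(\log k)^{\log_2\varrho}$, and that $\eta^{1/3}$ is eventually smaller than any fixed power of $1/\log k$. Part (b) and the upper bound in (a) therefore follow from Proposition 2, Proposition 3 and Lemma 1.

For the lower bounds, take $D$ from Theorem 2 and $G_0,G_1$ from Lemma 2. Consider the benchmark problem with coins, prior $G$, rule $\mathcal A^\circ$ and competitor $\mathcal S^*=\{i:T_i(\tau)=n\}$. Write $\mathbb E$ for expectation in this problem, and $\mathbb E'$ for expectation in the imitating scenario of Theorem 2.

Fix a decoupled component. Its guarantee holds for each realized instance and rule, so $\mathbb E'\,\mathrm{FDP}(\mathcal S_\tau)\le\delta$. In particular,
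$$\mathbb E'|\mathcal S_\tau|\le\delta k+\mathbb E'|\mathcal H_1| .$$
The output depends only on the history and independent randomness. Theorem 2 then gives
$$\mathbb E|\mathcal S_\tau|\le k\big(\delta+G'((0,\infty))\big)+1/k .\tag{11}$$

*Part (c).* Use Lemma 2(ii). Then $G'((0,\infty))\to0$, and (11) is the claimed bound. Also $G((0,\infty))\to1$, and by (2) the competitor omits $o_P(k)$ arms.

*Lower bound in (a).* Use Lemma 2(i), and note that $\eta=o(a)$. Since $G'((0,\infty))\le1-\delta-a$, inequality (11) shows that the expected number of unrejected arms is at least $ak/2$.

In the benchmark problem, $G((0,\infty))\ge1-\delta$. By (9), every arm has posterior probability at least $e^{-O(K)}$ of being non-null, whatever the history. Hence
$$\mathbb E|\mathcal H_1\setminus\mathcal S_\tau|\ge a'k\qquad\text{for some }a'=ae^{-O(K)}\le a/2 .$$
It follows that $|\mathcal H_1\setminus\mathcal S_\tau|\ge a'k/2$ with probability at least $a'/2$.

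The arms are i.i.d. By (2) and Chebyshev's inequality, with probability $1-O(1/(\eta^2k))$ the competitor omits at most $3\eta k$ arms and $|\mathcal H_0|\le(\delta-a+2\eta)k$. In that case $\mathrm{FDP}(\mathcal S^*)\le\delta-a/2$.

Both $\eta$ and $1/(\eta^2k)$ are $o(a')$. So, with probability greater than $a'/4$, the competitor has FDP at most $\delta-a'/4$ and exceeds the component by more than $a'k/4$ true discoveries. Since $K=o(\ell)$ and $D=(1+o(1))\ell$, we conclude that
$$\varepsilon^*\ge a'/4\ge\varrho^{-\ell/2-o(\ell)} .\qquad∎$$

### B.6 Proof of Proposition 4

Let $d'=\lceil\ell^{4/3}\rceil$, and let $p\in\mathcal P_{d'}$ be the minorant from Lemma 1. Its error is at most $\eta$ when $\gamma$ is fixed, and it is $o(1)$ in the other case.

From an arm's $n$ potential rewards, form $d'$ disjoint blocks of length $\lfloor n/d'\rfloor$. Let $\hat h_1,\dots,\hat h_{d'}$ be $\sqrt n$ times the block means. Then $\hat p=\sum_jp_j\hat h_1\cdots\hat h_j$ is unbiased for $p(\sqrt n\mu)$, and
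$$(\mathbb E\,\hat p^2)^{1/2}\le3^{d'+1}(\bar h^2+2d')^{d'/2}=\exp\big(O(\ell^{4/3}\log\ell)\big).$$

Consider the observable statistic
$$U=\frac1{k(1-\lambda)^{n-1}}\sum_i\hat p_i\,\mathbf 1\{T_i(\tau)=n\}.$$
Under $\mathcal A^\circ$, abandonment is independent of the rewards. So the only source of bias in $U$, as an estimate of $k^{-1}\sum_ip(\sqrt n\mu_i)$, is the event $\zeta<n$. By (2), that event has probability $\exp(-\Omega(\ell^{3/2}))$, and the Cauchy–Schwarz inequality bounds the bias by $\eta$. By Chebyshev's inequality, $U$ is within $\eta$ of its mean with probability at least $1-k^{-1+o(1)}$.

Reject all arms if $U>1-\delta+2\eta$, and none otherwise. If $|\mathcal H_0|\le\delta k$, the FDP is always at most $\delta$. If $|\mathcal H_0|>\delta k$, then $\mathbb EU<1-\delta+\eta$, so a rejection has probability at most $k^{-1+o(1)}\le\delta$. The procedure is therefore valid.

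In the problems of Appendix B.5, the summands of $U$ are i.i.d., and the same bias and concentration bounds hold. For fixed $\gamma$, we have $\int p\,dG\ge1-\delta+a-2\eta$ with $\eta=o(a)$. In the other case, $\int p\,dG\to1$. In both cases $\mathbb EU>1-\delta+3\eta$ for large $k$, so every arm is rejected with probability at least $1-k^{-1+o(1)}$. ∎
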